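# How Few Edges Do You Need? A Sharp Exponent for Graph Sparsification without Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) are often accelerated by deleting edges and propagating on the remaining subgraph. The theory of Unifews guarantees accurate graph smoothing when the Laplacian of this subgraph is within $\epsilon$ of the original in spectral norm. We ask how many edges such a subgraph must keep, and determine the exact exponent for the normalized Laplacian. For every fixed $0<\epsilon<1$, the worst case over graphs with $n$ nodes is $n^{1+\alpha(\epsilon)+o(1)}$, where

$$
\alpha(\epsilon)=\max_{0<\rho<1-\epsilon}\frac{\operatorname{arcsech}(\rho+\epsilon)}{\operatorname{arcsech}\rho}.
$$

For small $\epsilon$ this is about $n^{2-1.731\epsilon}$, and it is superlinear for every $\epsilon<1$. In contrast, $O(n/\epsilon^2)$ edges suffice when reweighting is allowed. The same exponent governs the dependence on the ratio of average to minimum degree. We also give a nearly linear-time deletion rule with a polynomial saving in the average degree.

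## 1 Introduction

A graph convolution sends one message along each edge, so its cost is proportional to the number of edges. Sparsification lowers this cost by discarding edges. Liao, Yu, Zeng and Luo [1] justify it through an additive notion of spectral similarity. Their Lemma 3.3 takes a graph and a subgraph with $\epsilon$-similar Laplacians, and shows that the two smoothing problems have close solutions.

How sparse can that subgraph be? Classical sparsification does not say, because it assigns new weights to the surviving edges. In an unweighted subgraph, the only compensation for a deleted edge is degree normalization. This suffices on regular graphs, which can be thinned uniformly. On an irregular graph, low-degree nodes must keep most of their edges. The deletion rate must then vary across the graph, and this variation distorts the normalized adjacency matrix.

We determine how quickly the deletion rate can vary. The hardest graphs are chains of layers with geometrically growing degrees. The main work is to prove that no other graph is harder, which we do by a fixed-point construction.

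Our contributions are (1) a lower bound showing that deletion alone requires polynomially many edges per node; (2) a matching upper bound for all graphs, with no distributional assumption; and (3) a fast algorithm whose saving in the exponent has the optimal order in $\epsilon$.

## 2 Preliminaries and Related Works

### 2.1 Graph Propagation

**Graph Notation.** A graph $\mathcal G=\langle\mathcal V,\mathcal E\rangle$ is undirected and unweighted. It has $n$ nodes, no parallel edges, and one self-loop at every node, as in GCN [2]. The neighborhood $\mathcal N(u)$ contains $u$, and $d(u)=|\mathcal N(u)|$. We measure size by $m=\sum_u d(u)$, the number of messages per hop. The *degree heterogeneity* is

$$
h=\frac{m}{n\,d_{\min}}\in[1,n].
$$

With adjacency matrix $A$ and degree matrix $D$, put

$$
T=D^{-1/2}AD^{-1/2},\qquad L=I-T,\qquad P=D^{-1}A .
$$

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. We write $\langle x,y\rangle=\sum_u d(u)x_uy_u$, so that $\langle Px,\mathbf 1\rangle=\langle x,\mathbf 1\rangle$.

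**Subgraphs.** A subgraph $\hat{\mathcal G}$ keeps all nodes and self-loops. The quantities $\hat m,\hat D,\hat T,\hat L$ are computed from its own edges. A *fractional subgraph* assigns symmetric weights $p_{uv}\in(0,1]$ to the edges and loops of $\mathcal G$. Its degrees, size and diffusion matrix are

$$
d_p(u)=\sum_{v\in\mathcal N(u)}p_{uv},\qquad m_p=\sum_u d_p(u),\qquad T_p[u,v]=\frac{p_{uv}}{\sqrt{d_p(u)d_p(v)}} .
$$

### 2.2 Taxonomy of Edge Removal

**Masking.** The Unifews algorithm zeroes entries of $T$ and leaves the others unchanged [1]. Testing against $D^{1/2}\mathbf 1$ shows that the spectral error is then at least the fraction of nonzero entries removed. Larger savings at the same spectral error require renormalization or reweighting.

**Reweighting.** Batson, Spielman and Srivastava [3] construct weighted spectral sparsifiers with $O(n/\epsilon^2)$ edges. These can also preserve weighted degrees [4, 5], in which case they approximate $T$ within $O(\epsilon)$. Jin et al. [6] study weighted additive sparsifiers in query models. Krishnagopal [7] studies the effect of spectral sparsifiers on GNN representations.

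**Unweighted Subgraphs.** The closest work is by Bansal, Svensson and Trevisan [8]. They find a subgraph with $n\cdot\tilde O(\epsilon^{-2})$ edges whose combinatorial Laplacian, after one global rescaling, has error between $\pm\epsilon(D+\frac mnI)$. This gives no relative control at nodes whose degree is far below the average.

For our problem, uniform thinning with Kadison–Singer rounding [9, 10] gives $O(nh/\epsilon^2)$ edges. That bound saves nothing when the minimum degree is constant. We know of no earlier general bound with a smaller exponent of $h$, and of no earlier superlinear lower bound for fixed $\epsilon$.

## 3 Graph Smoothing under Edge Deletion

We apply the similarity of [1, Definition 3.2] to normalized Laplacians.

**Definition 3.1 (Deletion Complexity).** A subgraph is *$\epsilon$-similar* to $\mathcal G$ if $\|\hat L-L\|\le\epsilon$. The smallest size of such a subgraph is $m_\epsilon(\mathcal G)$.

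Up to a factor of three, similarity is equivalent to the smoothing guarantee of [1]. For $0<c\le1$, the smoothed signals $x^*=(I+cL)^{-1}x$ and $\hat x^*=(I+c\hat L)^{-1}x$ satisfy

$$
\hat x^*-x^*=c(I+c\hat L)^{-1}(L-\hat L)x^* .
$$

Since $I\preceq I+c\hat L\preceq 3I$,

$$
\frac c3\|\hat L-L\|\le\sup_{x\ne0}\frac{\|\hat x^*-x^*\|}{\|x^*\|}\le c\|\hat L-L\|. \tag{1}
$$

The right inequality is [1, Lemma 3.3].

**Definition 3.2 (Deletion Exponent).** For $0<\epsilon<1$, let

$$
\alpha(\epsilon)=\sup_{\theta>0:\ \operatorname{sech}\theta+\epsilon<1}\frac{\operatorname{arcsech}(\operatorname{sech}\theta+\epsilon)}{\theta}. \tag{2}
$$

**Lemma 3.3.** *The supremum is attained. The function $\alpha$ is continuous and takes values in $(0,1)$. As $\epsilon\to0$,*

$$
\alpha(\epsilon)=1-\kappa\epsilon+O(\epsilon^2),\qquad \kappa=\min_{\theta>0}\frac{\cosh^2\theta}{\theta\sinh\theta}\approx1.731 .
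$$

The next lemma controls the distortion caused by a varying deletion rate. For a positive vector $z$, put

$$
\theta_{uv}=\tfrac12\left|\log(z_u/z_v)\right|,\qquad M_z[u,v]=T[u,v]\cosh\theta_{uv}.
$$

**Lemma 3.4.** *If $Pz\le Kz$ entrywise, then $\|M_z\|\le\sqrt K$.*

Both lemmas are proved in Appendix A.1.

## 4 Deletion Algorithm and Theory

The theory rests on three observations.

- **Size is an eigenvector norm.** The vector $\hat D^{1/2}\mathbf 1$ is fixed by $\hat T$, has entries at least one, and has squared norm $\hat m$.
- **One growth rate is hardest.** A convexity inequality compares every edge of an arbitrary graph with an edge of the extremal chain.
- **Rounding costs a constant factor.** It is enough to construct a fractional subgraph that does not make any degree too small.

### 4.1 The Sharp Exponent

**Intuition: Forced Growth.** Suppose that degrees grow by $e^{2\theta}$ per layer along a chain. Away from the last layer, $T$ has norm about $\operatorname{sech}\theta$. The corresponding norm for an $\epsilon$-similar subgraph is at most about $\operatorname{sech}\theta+\epsilon$. Write this number as $\operatorname{sech}\Delta$. A positive vector fixed by $\hat T$ must then grow at rate at least $e^\Delta$ per layer. Deletion can therefore reduce a degree ratio $h$ only to $h^{\Delta/\theta}$.

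**Theorem 4.1 (Bound for Edge Deletion).** *Fix $0<\epsilon<1$ and $\delta>0$.*

*(a) There is $C=C(\epsilon,\delta)$ such that every graph satisfies $m_\epsilon(\mathcal G)\le C\,n\,h^{\alpha(\epsilon)+\delta}$.*

*(b) For every sufficiently large $h_0$, some graph with $h\le h_0$ satisfies $m_\epsilon(\mathcal G)\ge n\,h_0^{\alpha(\epsilon)-\delta}$.*

*(c) The maximum of $m_\epsilon(\mathcal G)$ over graphs with $n$ nodes is $n^{1+\alpha(\epsilon)+o(1)}$.*

The lower bounds are proved in Appendix A.2, and the upper bounds in Appendix A.6.

By (1), the theorem also bounds the cost of smoothing. For $\epsilon<1/3$, the worst-case size needed to ensure $\|\hat x^*-x^*\|\le c\epsilon\|x^*\|$ for all inputs lies between $n^{1+\alpha(3\epsilon)-o(1)}$ and $n^{1+\alpha(\epsilon)+o(1)}$.

### 4.2 Optimal Deletion on Arbitrary Graphs

A general graph has no layers, so we use a PageRank-type potential $z$ in their place. Each node is given a target fraction of retained edges, namely $\min\{1,z_u\}^{1-\alpha}$. Edges at nodes below their target are boosted, within the allowance of Lemma 3.4. The potential in turn places extra mass at the nodes furthest below their target. A fixed point of this process gives the following result.

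**Proposition 4.2 (Optimal Fractional Deletion).** *Let $0<\epsilon<\epsilon'<1$ and $\alpha=\alpha(\epsilon)$. There is $C=C(\epsilon,\epsilon')$ such that, for every graph and every $q>0$, some fractional subgraph satisfies*

$$
\|T_p-T\|\le\epsilon',\qquad d_p(u)\ge\min\{d(u),q\}\ \text{ for all }u,\qquad m_p\le C\,m^{\alpha}(nq)^{1-\alpha}.
$$

**Lemma 4.3 (Rounding).** *Let $\Lambda\ge289$, and suppose that $d_p(u)\ge\min\{d(u),\Lambda\}$ for all $u$. Then some subgraph satisfies $\|\hat T-T_p\|\le68/\sqrt\Lambda$ and $\hat m\le2m_p$.*

The proposition is proved in Appendices A.3 and A.4, and the lemma in Appendix A.5.

### 4.3 Deletion in Nearly Linear Time

With a weaker exponent, the potential can be computed in advance. Below, $n\ge2$ and $C_0$ is a sufficiently large absolute constant.

> **Algorithm 1: Deletion by a Smoothed Inverse Degree**
>
> **Input:** graph $\mathcal G$, tolerance $\epsilon\in(0,1)$. **Output:** subgraph $\hat{\mathcal G}$.
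>
> 1. Set $q=C_0\epsilon^{-2}\log n$, $J=\lceil\log_2n\rceil$ and $\sigma_u=q/d(u)$.
> 2. Compute $z=\sum_{j=0}^{J-1}2^{-j}P^j\sigma$.
> 3. Set $p_{uv}=\min\{1,\max(z_u,z_v)\}^{\epsilon/3}$.
> 4. Keep every loop. Keep each other edge independently with probability $p_{uv}$.

**Proposition 4.4 (Fast Deletion).** *With probability at least $1-1/n$, the output is $\epsilon$-similar to $\mathcal G$ and satisfies*

$$
\hat m=O\!\left(m\left(\frac{n\log n}{m}\right)^{\epsilon/3}\right),
$$

*with an absolute implied constant.*

The proof is in Appendix A.7.

**Complexity Analysis.** The algorithm propagates one scalar signal for $O(\log n)$ hops, so it uses $O(m\log n)$ arithmetic operations. Up to a logarithmic factor, it lowers the average degree from $\bar d$ to $\bar d^{\,1-\epsilon/3}$. By Theorem 4.1, no method can replace $1/3$ by a constant larger than $\kappa$.

## 5 Numerical Evaluation

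The table gives the worst-case exponent of $n$, rounded to two decimals. The values are computed from the formulas and are not experimental.

| $\epsilon$ | 0.01 | 0.1 | 0.25 | 0.5 | 0.9 |
|---|---|---|---|---|---|
| Masking | 2 | 2 | 2 | 2 | 2 |
| Guarantee of Algorithm 1 | 2.00 | 1.97 | 1.92 | 1.83 | 1.70 |
| **Optimal deletion** | **1.98** | **1.84** | **1.64** | **1.39** | **1.09** |
| Reweighting | 1 | 1 | 1 | 1 | 1 |

## 6 Conclusion

Deleting edges and renormalizing has worst-case cost $n^{1+\alpha(\epsilon)+o(1)}$. For every fixed tolerance below one, this is polynomially better than masking and polynomially worse than reweighting. The gap to reweighting is caused by degree heterogeneity.

**Limitation.** We do not give a polynomial-time algorithm attaining the optimal exponent, and the constant in Theorem 4.1(a) is large. The lower bound concerns all input signals, so particular features may permit more deletion. It also requires unbounded heterogeneity. A pure power law above the minimum degree with exponent greater than two, as assumed in [1], has bounded $h$ and admits linear size.

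## A Detailed Proofs

We repeatedly use the fact that $\|X\|\le\|Y\|$ whenever $|X[u,v]|\le Y[u,v]$ for all $u,v$.

### A.1 Proofs of Lemmas 3.3 and 3.4

**Lemma 3.3.** For $\rho=\operatorname{sech}\theta$, let

$$
k(\rho)=-\frac{d}{d\rho}\log\operatorname{arcsech}\rho=\frac{\cosh^2\theta}{\theta\sinh\theta}.
$$

Then $-\log\alpha(\epsilon)=\inf_\rho\int_\rho^{\rho+\epsilon}k$. The function $k$ is smooth and positive on $(0,1)$, and its integral diverges at both endpoints. Locally uniformly in $\epsilon$, we may therefore restrict to intervals inside a compact subset of $(0,1)$. This gives attainment, continuity and $0<\alpha<1$.

Every such integral is at least $\kappa\epsilon$. An interval starting at a minimizer of $k$ gives $\kappa\epsilon+O(\epsilon^2)$. ∎

**Lemma 3.4.** Let $B[u,v]=T[u,v]\sqrt{z_v/z_u}$, so that $M_z=(B+B^\top)/2$. Cauchy–Schwarz over ordered adjacent pairs gives

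$$
|x^\top By|^2\le\Big(\sum_u x_u^2\frac{(Pz)_u}{z_u}\Big)\Big(\sum_v y_v^2\Big)\le K\|x\|^2\|y\|^2 .\qquad∎
$$

### A.2 Proof of the Lower Bounds in Theorem 4.1

Let $\theta$ attain (2). Fix $q\ge1$ so large that

$$
\rho:=\operatorname{sech}\theta+\epsilon+\frac{1+2\cosh\theta}{q}<1
$$

and $\Delta:=\operatorname{arcsech}\rho$ satisfies $\Delta/\theta>\alpha(\epsilon)-\delta/2$.

**Construction.** Let $r_i=\lceil qe^{2\theta i}\rceil$ for $0\le i<k$, and let $r_{-1}=0$. Take layers $V_0,\dots,V_k$, each of size $N\ge r_{k-1}$. Join $V_i$ to $V_{i+1}$ by any $r_i$-regular bipartite graph, and add the loops. All degrees lie in $[q,5qe^{2\theta k}]$, so $h\le5e^{2\theta k}$.

**A restricted norm bound.** Let $W=V_0\cup\dots\cup V_{k-1}$, and let $x$ be supported on $W$. On an edge with $u\in V_i$ and $v\in V_{i+1}$, use $2x_ux_v\le e^{-\theta}x_u^2+e^\theta x_v^2$. This gives

$$
x^\top Ax\le\sum_{i<k}\sum_{u\in V_i}\big(1+e^{-\theta}r_i+e^\theta r_{i-1}\big)x_u^2
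\le\sum_u\big(d(u)\operatorname{sech}\theta+1+2\cosh\theta\big)x_u^2 .
$$

For $i\ge1$, the last step uses $d(u)\ge2qe^{(2i-1)\theta}\cosh\theta$. For $i=0$, it uses $e^{-\theta}\le\operatorname{sech}\theta$. Hence the principal submatrix of $T$ on $W$ has largest eigenvalue at most $\rho-\epsilon$.

Take any $\epsilon$-similar subgraph, and let $B$ be the principal submatrix of $\hat T$ on $W$. Its largest eigenvalue is at most $\rho$. Since $B$ is symmetric and entrywise nonnegative, $\|B\|\le\rho$.

**Growth of the eigenvector.** We use the Chebyshev argument familiar from spectral diameter bounds [11]. Let $Q(t)=\mathcal C_{k-1}(t/\rho)$, where $\mathcal C_j$ is the Chebyshev polynomial of the first kind. Then $\|Q(B)\|\le1$ and $Q(1)=\cosh((k-1)\Delta)$.

Let $\psi=\hat D^{1/2}\mathbf 1$, and let $x$ equal $\psi$ on $V_0$ and zero elsewhere. Walks of length at most $k-1$ from $V_0$ stay in $W$, so $Q(\hat T)x=Q(B)x$. Since $\hat T\psi=\psi$,

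$$
Q(1)\|x\|^2=\psi^\top Q(\hat T)x\le\|\psi\|\,\|x\| .
$$

The loops ensure $\|x\|^2\ge N$. Therefore

$$
\hat m=\|\psi\|^2\ge\tfrac14Ne^{2(k-1)\Delta}. \tag{3}
$$

For (b), take $k=\lfloor\log(h_0/5)/(2\theta)\rfloor$. As $n=(k+1)N$, inequality (3) gives $\hat m/n=\Omega(h_0^{\Delta/\theta}/\log h_0)$, which suffices.

For (c), given large $n$, take the largest $k$ with $(k+1)r_{k-1}\le n$. Put $N=\lfloor n/(k+1)\rfloor$, and pad the graph with nodes having only a loop. Both $N$ and $e^{2\theta k}$ are $\Omega(n/\log n)$, so (3) gives $\hat m\ge n^{1+\Delta/\theta-o(1)}$. Since $\delta$ was arbitrary, the lower bound follows. ∎

### A.3 Two Inequalities for a Single Edge

Fix $\epsilon\in(0,1)$, and write $\alpha=\alpha(\epsilon)$ and $\beta=1-\alpha$.

**Lemma A.1.** *There is $s=s(\epsilon)>0$ such that, for all $\theta\ge0$ and $\Delta\in\mathbb R$,*

$$
(\Delta-\alpha\theta)\sinh\theta\le s\big[(1+\epsilon\cosh\theta)\cosh\Delta-\cosh\theta\big].
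$$

*Proof.* The case $\theta=0$ is immediate. For $\theta>0$, put $a(\theta)=(1+\epsilon\cosh\theta)/\sinh\theta$. We must show that

$$
\Phi(\theta,\Delta):=s\big(a(\theta)\cosh\Delta-\coth\theta\big)-\Delta+\alpha\theta\ge0 .
$$

Let $\Delta(\theta)=\operatorname{arcsech}(\operatorname{sech}\theta+\epsilon)$, let $\theta_*$ attain (2), and let $\Delta_*=\Delta(\theta_*)>0$. Choose

$$
s=\frac1{a(\theta_*)\sinh\Delta_*},
$$

so that $\partial_\Delta\Phi(\theta_*,\Delta_*)=0$. Near $\theta_*$ we have $\Phi(\theta,\Delta(\theta))=\alpha\theta-\Delta(\theta)\ge0$, with equality at $\theta_*$. Hence $\Phi$ and $\partial_\theta\Phi$ also vanish at $(\theta_*,\Delta_*)$.

Let $H(\theta)=\min_\Delta\Phi(\theta,\Delta)$. The unique minimizer satisfies $\sinh\Delta=1/(sa(\theta))$. Thus $H$ is smooth and $H(\theta_*)=H'(\theta_*)=0$. It remains to show that $H$ is convex.

Put $t=\sinh^2\theta$ and $\chi=\cosh\theta=\sqrt{1+t}$. Since $a'(\theta)=-(\chi+\epsilon)/t$, evaluating $\partial_\theta\Phi$ at the minimizer gives

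$$
H'(\theta)=\alpha-\frac{U(t)}t,\qquad
U(t)=\sqrt{(\chi+\epsilon)^2\Big(s^2+\frac{t}{(1+\epsilon\chi)^2}\Big)}-s .
$$

The two factors under the square root have $t$-derivatives

$$
1+\frac\epsilon\chi\qquad\text{and}\qquad\frac{1+\epsilon/\chi}{(1+\epsilon\chi)^3}.
$$

Both derivatives decrease, so both factors are concave. A geometric mean of positive concave functions is concave, so $U$ is concave. As $U(0)=\epsilon s>0$, the ratio $U(t)/t$ decreases. Hence $H'$ increases, and $H\ge0$. ∎

The next inequality tests a function $f$ against $zw/f$, as in discrete Picone inequalities and the Donsker–Varadhan variational formula.

**Lemma A.2.** *Let $z_u,z_v,f_u,f_v,\eta>0$. For $i\in\{u,v\}$, put $y_i=\min\{1,z_i\}^{\beta/2}$ and $w_i=(y_i/f_i)^\eta$. Let $b=1+\epsilon\cosh\theta_{uv}$. Then*

$$
(z_u-z_v)(w_u-w_v)\le\eta s\Big[z_uw_u\Big(b\frac{f_v}{f_u}-1+\eta\Big)+z_vw_v\Big(b\frac{f_u}{f_v}-1+\eta\Big)\Big].
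$$

*Proof.* By symmetry, assume $z_u\ge z_v$. Put

$$
\theta=\theta_{uv},\qquad \Delta=\theta+\log\frac{f_v}{f_u},\qquad x=\log\frac{y_u}{y_v}+\log\frac{f_v}{f_u}.
$$

Since $0\le\log(y_u/y_v)\le\beta\theta$, we have $x\le\Delta-\alpha\theta$. Also $w_u-w_v=w_u(1-e^{-\eta x})\le\eta xw_u$.

Multiplication by $2\sqrt{z_uz_v}$ turns $\sinh\theta$, $\cosh\theta$ and $\cosh\Delta$ into $z_u-z_v$, $z_u+z_v$ and $z_uf_v/f_u+z_vf_u/f_v$, respectively. Lemma A.1 therefore gives

$$
(z_u-z_v)(w_u-w_v)\le\eta sw_u\Big[z_u\Big(b\frac{f_v}{f_u}-1\Big)+z_v\Big(b\frac{f_u}{f_v}-1\Big)\Big].
$$

It now suffices to show that

$$
z_v(w_u-w_v)\Big(b\frac{f_u}{f_v}-1\Big)\le\eta z_uw_u .
$$

If $x\le0$, then $w_u\le w_v$ and $f_v\le f_u$, so the left side is nonpositive. If $x>0$, use $z_v=z_ue^{-2\theta}$, $b\le2e^\theta$ and $f_u/f_v\le e^{\theta-x}$. The left side is then at most $2xe^{-x}\eta z_uw_u$, and $2xe^{-x}\le2/e<1$. ∎

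### A.4 Proof of Proposition 4.2

All constants below depend only on $\epsilon$ and $\epsilon'$. It suffices to obtain the degree bound $\min\{d(u),c_0q\}$ for a constant $c_0>0$, since we can then replace $q$ by $q/c_0$. If $nq\ge m$, take $p\equiv1$. Otherwise, let $\tau=\sqrt{nq/m}<1$.

Choose $\eta\in(0,1/4)$ so small that $\lambda=1-2\eta$ and $\gamma=s\eta^2$ satisfy

$$
\gamma\le1,\qquad \frac{2\eta+\epsilon\sqrt{1+\gamma}}{\lambda}\le\epsilon' . \tag{4}
$$

**Step 1: The fixed point.** Let $f\in[\tau,1]^{\mathcal V}$, and let $\mu$ be a probability vector on $\mathcal V$. Define

$$
\sigma_u=\frac{q+nq\mu_u}{d(u)},\qquad z=\sum_{j\ge0}(1+\gamma)^{-j-1}P^j\sigma .
$$

Then

$$
z-Pz=\sigma-\gamma z,\qquad Pz\le(1+\gamma)z,\qquad z_u\ge\frac q{2d(u)},\qquad\langle z,\mathbf 1\rangle=\frac{2nq}\gamma . \tag{5}
$$

Write $\operatorname{clip}_J$ for projection onto an interval $J$. On nodes, set

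$$
y_u=\min\{1,z_u\}^{\beta/2},\qquad w_u=(y_u/f_u)^\eta,\qquad t_u=\operatorname{clip}_{[0,1]}(2-f_u/y_u).
$$

On edges and loops, set $t_{uv}=\max\{t_u,t_v\}$, $b_{uv}=1+\epsilon\cosh\theta_{uv}$, and

$$
k_{uv}=(1-t_{uv})\lambda+t_{uv}\frac{b_{uv}}\lambda,\qquad
p_{uv}=\operatorname{clip}_{[\tau^2,1]}(k_{uv}f_uf_v).
$$

Map $(f,\mu)$ to the set of pairs $(f',\mu')$ in which $f'_u=\sqrt{d_p(u)/d(u)}$ and $\mu'$ is a probability vector supported on the maximizers of $w$. Note that $f'\in[\tau,1]^{\mathcal V}$.

The domain is compact and convex, and the values are nonempty and convex. The correspondence has a closed graph because $p$ and $w$ are continuous in $(f,\mu)$. Kakutani's theorem therefore gives a fixed point, which we use from now on. It satisfies

$$
f_u^2=\frac1{d(u)}\sum_{v\in\mathcal N(u)}p_{uv},\qquad \langle\sigma,w\rangle\ge nq\max_uw_u . \tag{6}
$$

**Step 2: Approximation error.** By (6), $T_p[u,v]=r_{uv}T[u,v]$, where $r_{uv}=p_{uv}/(f_uf_v)$. Because $f_uf_v\in[\tau^2,1]$, the ratio $r_{uv}$ lies between $1$ and $k_{uv}$. Thus $\lambda\le r_{uv}\le b_{uv}/\lambda$, and

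$$
|r_{uv}-1|\le\frac{2\eta+\epsilon\cosh\theta_{uv}}\lambda .
$$

Lemma 3.4 and (5) give $\|M_z\|\le\sqrt{1+\gamma}$. Hence $\|T_p-T\|\le\epsilon'$ by (4).

**Step 3: Size.** Every node satisfies $t_vf_v\le2y_v$. If $f_u\ge2y_u$, then $t_{uv}=t_v$, so $k_{uv}f_v\le\lambda f_v+4b_{uv}y_v$. For such a node, (6) and $p_{uv}\le\tau^2+k_{uv}f_uf_v$ give

$$
f_u\le\tau+\lambda(Pf)_u+\frac4{d(u)}\sum_{v\in\mathcal N(u)}b_{uv}y_v .
$$

Every other node has $f_u<2y_u$. With $\psi=D^{1/2}f$ and $Y=D^{1/2}y$, we obtain the entrywise inequality

$$
0\le\psi\le\tau D^{1/2}\mathbf 1+\lambda T\psi+4(T+\epsilon M_z)Y+2Y .
$$

Taking norms gives $2\eta\|\psi\|\le\sqrt{nq}+12\|Y\|$. By Hölder's inequality and (5),

$$
\|Y\|^2\le\sum_ud(u)z_u^\beta\le m^\alpha(2nq/\gamma)^\beta .
$$

Also $nq\le m^\alpha(nq)^\beta$. Hence $m_p=\|\psi\|^2\le Cm^\alpha(nq)^\beta$.

**Step 4: Every node reaches a constant fraction of its target.** Put

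$$
C_1=(1+\eta s)\Big(\frac{1+\eta s}{\eta s\lambda}\Big)^{\eta/2},\qquad
R_{uv}=z_u\Big[\eta sw_u\Big(\frac{\lambda p_{uv}}{f_u^2}-1+\eta\Big)+C_1\Big].
$$

We claim that every edge and loop satisfies

$$
(z_u-z_v)(w_u-w_v)\le R_{uv}+R_{vu}. \tag{7}
$$

If $t_{uv}=1$ and $p_{uv}<1$, then $\lambda p_{uv}\ge b_{uv}f_uf_v$, and (7) follows from Lemma A.2.

In the remaining cases, bound the left side of (7) by $z_uw_u+z_vw_v$. By symmetry, it suffices to show

$$
w_u\Big(1+\eta s-\frac{\eta s\lambda p_{uv}}{f_u^2}\Big)\le C_1 .
$$

If $t_{uv}<1$, then $f_u>y_u$, so $w_u<1$ and the bound holds. If $p_{uv}=1$, the left side is nonpositive unless $f_u^2\ge\eta s\lambda/(1+\eta s)$. In that case, the bound follows from $w_u\le f_u^{-\eta}$. This proves (7).

Sum (7) over ordered adjacent pairs and divide by two. Using (6) and $\eta s(\lambda-1+\eta)=-\gamma$, we get

$$
\langle z-Pz,w\rangle\le-\gamma\langle z,w\rangle+C_1\langle z,\mathbf 1\rangle .
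$$

By (5), this says $\langle\sigma,w\rangle\le2C_1nq/\gamma$. The second part of (6) then gives $\max_uw_u\le2C_1/\gamma$. Thus

$$
f_u\ge c_1y_u\ \text{ for all }u,\qquad c_1=\Big(\frac\gamma{2C_1}\Big)^{1/\eta}<1 . \tag{8}
$$

**Step 5: Low-degree nodes keep all their edges.** We strengthen (8) by a minimum principle. Put

$$
g_u=\sqrt{z_u},\qquad\nu=\min\{\beta,\epsilon/2\},\qquad\Gamma=(2/\epsilon)^{1/\alpha},\qquad c_2=c_1\Gamma^{-\nu},
$$

and let $F(x)=\min\{1,c_2x^\nu,c_2x^\beta\}$. The function $F$ is nondecreasing. The ratio $F(x)/x^\beta$ is nonincreasing on $(0,\infty)$, and $F(x)/x^\nu$ is nonincreasing on $[1,\infty)$.

We claim that $f_u\ge F(g_u)$ for all $u$. Suppose not, and let $u$ minimize $f_u/F(g_u)$. Then $f_u<F(g_u)\le1$. For $x\le\Gamma$ we have $F(x)\le c_1\min\{1,x\}^\beta$, so (8) forces $g_u>\Gamma$. In particular, $y_u=1$ and $t_u=1$.

Every $v\in\mathcal N(u)$ satisfies $b_{uv}F(g_v)\ge F(g_u)$:

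- If $g_v\ge g_u$, this follows from monotonicity.
- If $1\le g_v<g_u$, then $F(g_u)/F(g_v)\le e^{\nu\theta_{uv}}\le1+\nu e^{\theta_{uv}}\le b_{uv}$.
- If $g_v<1$, then $e^{\theta_{uv}}>\Gamma$, so $F(g_u)/F(g_v)\le e^{\beta\theta_{uv}}\le\frac\epsilon2e^{\theta_{uv}}\le b_{uv}$.

By the choice of $u$, it follows that $b_{uv}f_v\ge f_u$. Hence $p_{uv}\ge\min\{1,f_u^2/\lambda\}>f_u^2$ for every $v\in\mathcal N(u)$. This contradicts (6) and proves the claim.

Finally, $F(x)\ge\min\{1,c_2^{1/\nu}x\}$ for all $x>0$. Together with (5), this gives

$$
d_p(u)=d(u)f_u^2\ge\min\{d(u),\,c_2^{2/\nu}q/2\}.\qquad∎
$$

### A.5 Proof of Lemma 4.3

We use the theorem of Kyng, Luh and Song [10, Theorem 1.4]. For any vectors $a_e$ and independent finitely supported scalar random variables $\xi_e$, some outcome satisfies

$$
\Big\|\sum_e(\xi_e-\mathbb E\xi_e)a_ea_e^\top\Big\|\le4\Big\|\sum_e\operatorname{Var}(\xi_e)(a_ea_e^\top)^2\Big\|^{1/2}.
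$$

Following [8], we control the Laplacian and the signless Laplacian together. Let $D_p=\operatorname{diag}(d_p)$. For each non-loop edge $e=uv$ with $p_e<1$, let $\xi_e$ be Bernoulli with mean $p_e$, and put

$$
a_e=D_p^{-1/2}(\mathbf e_u-\mathbf e_v)\ \oplus\ D_p^{-1/2}(\mathbf e_u+\mathbf e_v)\in\mathbb R^{2n}.
$$

An endpoint of an edge or loop of weight below one has $d_p(u)<d(u)$, and hence $d_p(u)\ge\Lambda$. Thus $\|a_e\|^2\le4/\Lambda$. Cauchy–Schwarz on the four nonzero coordinates of $a_e$ gives $\sum_ep_ea_ea_e^\top\preceq4I$. The variance matrix therefore has norm at most $16/\Lambda$, and some outcome satisfies

$$
\zeta_0:=\Big\|\sum_e(\xi_e-p_e)a_ea_e^\top\Big\|\le\frac{16}{\sqrt\Lambda}.
$$

Keep the edges with $\xi_e=1$ or $p_e=1$, and all loops. The half-sum and half-difference of the two diagonal blocks are the normalized degree and adjacency errors from non-loop edges. Restoring the loops adds at most $1/\Lambda$ to each.

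Put $\zeta=\zeta_0+1/\Lambda\le17/\sqrt\Lambda\le1$ and $S=\hat D^{1/2}D_p^{-1/2}$. We have shown that

$$
\|S^2-I\|\le\zeta,\qquad\|S\hat TS-T_p\|\le\zeta .
$$

Since $\|S\hat TS-\hat T\|\le\|S-I\|(\|S\|+1)\le3\zeta$, we conclude that

$$
\|\hat T-T_p\|\le4\zeta,\qquad\hat m\le2m_p . \tag{9}
$$

This proves the lemma. Note that (9) holds for every outcome with $\zeta\le1$. ∎

### A.6 Proof of the Upper Bounds in Theorem 4.1

By continuity, choose $0<\epsilon_0<\epsilon_1<\epsilon$ with $\alpha_0:=\alpha(\epsilon_0)\le\alpha(\epsilon)+\delta$. Put

$$
\Lambda=\Big(\frac{68}{\epsilon-\epsilon_1}\Big)^2,\qquad q=\max\{\Lambda,d_{\min}\}.
$$

Apply Proposition 4.2 with parameters $\epsilon_0,\epsilon_1,q$, and multiply all weights by $\Lambda/q\le1$. This does not change $T_p$.

The resulting weights satisfy the hypothesis of Lemma 4.3. If $q=\Lambda$, this is immediate. If $q=d_{\min}$, every fractional degree was at least $q$ and is now at least $\Lambda$. Rounding gives an $\epsilon$-similar subgraph with

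$$
\hat m\le2C\,\frac\Lambda q\,m^{\alpha_0}(nq)^{1-\alpha_0}
=2C\Lambda\,n\Big(\frac m{nq}\Big)^{\alpha_0}
\le2C\Lambda\,n\,h^{\alpha(\epsilon)+\delta}.
$$

This proves (a). Since $h\le n$, it also proves the upper bound in (c). ∎

### A.7 Proof of Proposition 4.4

The potential is a truncated form of the Rubio de Francia iteration from harmonic analysis. Since $q/n\le\sigma_u\le q$, we have $2^{-J}P^J\sigma\le\sigma$. Therefore

$$
Pz=2\big(z-\sigma+2^{-J}P^J\sigma\big)\le2z,\qquad z\ge\sigma,\qquad\langle z,\mathbf 1\rangle\le2nq .
$$

Put $a=\epsilon/3$ and $y_u=\min\{1,z_u\}^a$, so that $p_{uv}=\max\{y_u,y_v\}$. Then $y_u\le p_{uv}\le y_u(1+z_v/z_u)^a$. Jensen's inequality gives

$$
y_u\le d_p(u)/d(u)\le3^ay_u .
$$

It follows that $d_p(u)\ge\min\{d(u),q\}$ and, by Hölder's inequality, that $m_p\le m(6nq/m)^a$.

On each edge or loop, the ratio $r_{uv}=T_p[u,v]/T[u,v]$ lies in $[3^{-a},e^{a\theta_{uv}}]$. Hence $|r_{uv}-1|\le2a\cosh\theta_{uv}$. Lemma 3.4 gives

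$$
\|T_p-T\|\le2\sqrt2\,a<0.95\,\epsilon .
$$

For the sampling step, use the notation of Appendix A.5 with $\Lambda=q$. The matrix Bernstein inequality [12] states that independent centered symmetric $N\times N$ matrices $X_e$, with $\|X_e\|\le R$ and $\|\sum_e\mathbb EX_e^2\|\le v$, satisfy

$$
\Pr\Big[\Big\|\sum_eX_e\Big\|\ge t\Big]\le2N\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).
$$

Take $N=2n$, $R=4/q$, $v=16/q$ and $t=\epsilon/100$. For large $C_0$, the failure probability is at most $1/n$, and $4(t+1/q)\le0.05\,\epsilon$.

On the complementary event, (9) shows that the output is $\epsilon$-similar and has size at most $2m(6nq/m)^{\epsilon/3}$. The factor $(6C_0/\epsilon^2)^{\epsilon/3}$ is bounded on $(0,1)$, which gives the stated size. ∎
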